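\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Second-order free Stein kernels and the quadratic Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

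\begin{abstract}
We ask which distance to the semicircular law is measured by the second-order free Stein discrepancy $\Sigma_2^*$ of Diez \cite{Di}. We first prove that $W_2(X,S)\leq 100\,\Sigma_2^*(X)$ for every tuple $X$ of self-adjoint elements of a tracial von Neumann algebra, whatever the number of variables. The previous bound contained a logarithm and the first-order discrepancy. We then prove the converse inequality $\Sigma_2^*(X)\leq 4L^2\,W_2(X,S)$ when $X$ is isotropic and is the image of the semicircular system $S$ by an $L$-Lipschitz optimal map, and we show that two is the only order for which such an equivalence holds. As an application, we obtain non-asymptotic bounds in the multivariate free CLT. Finally, we prove both inequalities for the Gaussian measure, which removes the logarithm from a transport inequality of Fathi \cite{F}.
\end{abstract}

\section{Introduction}

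Stein's method estimates the distance from a probability measure to the Gaussian one through the error that it produces in the Gaussian integration by parts formula. A Stein kernel represents this error against the gradient of the test function. Ledoux, Nourdin and Peccati \cite{LNP} proved that the resulting discrepancy dominates the quadratic Wasserstein distance. In Voiculescu's free probability, the Gaussian measure is replaced by a semicircular system $S$, and the gradient by the free difference quotients \cite{V}. Free Stein kernels were introduced by Fathi and Nelson \cite{FN}, and C\'ebron, Fathi and Mai \cite{CFM} showed that every centered tuple has one. Using an estimate of Dabrowski \cite{Dab10}, C\'ebron \cite{C} obtained the inequality $W_2(X,S)\leq\Sigma_1^*(X)$ for the Wasserstein distance of Biane and Voiculescu \cite{BV}.

\bigbreak
Fathi \cite{F} proposed to represent the same error against derivatives of order $k$, and Diez \cite{Di} developed the free counterpart of this idea. The resulting discrepancies $\Sigma_k^*$ decay faster along the central limit theorem when more moments match. Their relation to $W_2$ is less direct. At order two, both papers arrive at an inequality of the form
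\begin{equation}\label{old}
W_2\leq \Sigma_2^*\,\big(1+\log_+(\Sigma_1^*/\Sigma_2^*)\big).
\end{equation}
The logarithm appears because the speed of the Ornstein--Uhlenbeck flow at a small time $t$ is bounded by $\Sigma_2^*/t$, which is not integrable at the origin. It leads to the rate $(\log N)/N$ in \cite[Corollary 4.4]{F}. It is still present in the recent one-dimensional coupling inequalities of Laha and Austern \cite[Theorem 2.11]{LA}, which also rely on second-order kernels.

\bigbreak
The question that we study is whether one of these discrepancies is, on its own, equivalent to the Wasserstein distance. We prove in Theorem \ref{main} that, for every $n$ and every self-adjoint $n$-tuple in a tracial von Neumann algebra,
\[
W_2(X,S)\leq 100\,\Sigma_2^*(X).
\]
No conjugate variables are assumed to exist. If $X$ is isotropic and an optimal map from $S$ to $X$ is $L$-Lipschitz, then also $\Sigma_2^*(X)\leq4L^2W_2(X,S)$ (Theorem \ref{converse}). On this class of tuples the equivalence fails for every order $k\neq2$ (Proposition \ref{orders}). Section \ref{clt} gives an application to the free CLT. Section \ref{gauss} treats the Gaussian case, where the dimension-free inequality also appears to be new.

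\bigbreak
The proof of Theorem \ref{main} has two parts. The first is a coupling which bounds $W_2^2$ by a square function of the conjugate variables along a free Brownian motion. This idea is known. It is a free version of the F\"ollmer coupling, as used by Lehec \cite{Le}, and the underlying time reversal is due to Dabrowski \cite{DabTR}. Fang, Su, Wang and Wang \cite{FSWW} recently used the martingale property of the score to save a factor $\sqrt{\log N}$ in the classical CLT. By itself, this step would only replace the logarithm in \eqref{old} by its square root.

The second part, which is the new one, bounds the square function by the norm of the kernel. At time $h$ we cut the kernel at the singular value $\sqrt h$, in the spirit of Marcinkiewicz interpolation. The large singular values are handled by an $L^1$ estimate. The small ones are handled by martingale orthogonality, up to an error which the square function absorbs. These two estimates concern different indices of the kernel, and a cyclic symmetry of the conjugate variables allows us to combine them.

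\section{Definitions and notations}\label{defs}

Let $(\M,\tau)$ be a von Neumann algebra with separable predual and a faithful normal tracial state, enlarged by free products when needed. We set $\ip xy=\tau(y^*x)$ and $\PP=\mathbb C\langle t_1,\ldots,t_n\rangle$. A self-adjoint tuple $X=(x_1,\ldots,x_n)$ is \emph{isotropic} if $\tau(x_i)=0$ and $\tau(x_ix_j)=\delta_{ij}$. A semicircular system of variance $s$ consists of $n$ free centered semicircular elements of variance $s$, and $S$ denotes one of variance $1$.

For a von Neumann subalgebra $\B$, let $\HH_k(\B)$ be the Hilbert space of arrays indexed by $\{1,\ldots,n\}^{k+1}$ with entries in $L^2(\B)^{\otimes(k+1)}$. An array is \emph{algebraic} if its entries lie in the algebraic tensor power of $\B$. We write $E_\B$ for the orthogonal projection onto $\HH_k(\B)$, which is the conditional expectation applied to each factor. Hilbert norms are denoted by $\|\cdot\|$, and operator norms by $\|\cdot\|_\infty$. For $P=(p_1,\ldots,p_n)\in\PP^n$, the Jacobian of order $k$ is given on monomials by
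\[
(\J^kP)_{i\,j_1\ldots j_k}=\sum_{p_i=a_0t_{j_1}a_1\cdots t_{j_k}a_k}a_0\otimes\cdots\otimes a_k .
\]
With $\one=(\delta_{ij}\,1\otimes1)_{i,j}$, the error in the Schwinger--Dyson equation is
\[
\EE_X(P)=\ip X{P(X)}-\ip\one{\J P(X)}.
\]

\begin{definition}[Diez \cite{Di}]
A free Stein kernel of order $k$ for $X$, with respect to the standard semicircular potential, is an element $A\in\HH_k(\M)$ such that $\EE_X(P)=\ip A{\J^kP(X)}$ for all $P\in\PP^n$. The discrepancy $\Sigma_k^*(X)\in[0,\infty]$ is the infimum of $\|A\|$ over these kernels.
\end{definition}

By the Riesz theorem, $\Sigma_k^*(X)$ is the best constant $C$ in $|\EE_X(P)|\leq C\|\J^kP(X)\|$. When it is finite, it is attained by a kernel in $\HH_k(W^*(X))$.

\begin{definition}[Biane, Voiculescu \cite{BV}]
The distance $W_2(X,Y)$ is the infimum of $\|X'-Y'\|$ over all tuples $X',Y'$ in a common tracial von Neumann algebra which have the same laws as $X$ and $Y$ respectively.
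\end{definition}

We now recall the integration by parts for a semicircular system $Z$ of variance $s$ which is free from $\B$. Let $\partial_j^Z$ be the free difference quotients on $\B\langle Z\rangle$, vanishing on $\B$. Put $r_j=(\id\otimes\tau)\partial_j^Z$, $\ell_j=(\tau\otimes\id)\partial_j^Z$ and
\[
\dv_j(a\otimes b)=az_jb-s\,r_j(a)b-s\,a\ell_j(b).
\]
Voiculescu \cite[Sections 3 and 4]{V} proved that
\begin{equation}\label{ibp}
\ip{\dv_j(a\otimes b)}f=s\ip{a\otimes b}{\partial_j^Zf},\qquad a,b,f\in\B\langle Z\rangle.
\end{equation}
The adjoint of $s\,r_j$ is $a\mapsto\dv_j(a\otimes1)$, and $r_j(\dv_j(a\otimes1))=a$. Hence $\sqrt s\,r_j$ is a contraction on $L^2$, and likewise $\sqrt s\,\ell_j$.

We will use four linear operations on algebraic arrays. If $K$ has the single nonzero entry $K_{ij}=a\otimes b$, then $I_1^ZK$ has the single entry $(I_1^ZK)_i=az_jb$. If $U$ has the single nonzero entry $U_{ijk}=a\otimes b\otimes c$, and $w\in\M^n$, then $I_2^ZU$, $U\cdot w$ and $\rho U$ have the single entries
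\[
(I_2^ZU)_i=az_jbz_kc-s\,\delta_{jk}\tau(b)ac,\qquad
(U\cdot w)_{jk}=b\otimes cw_ia,\qquad
(\rho U)_{jki}=b\otimes c\otimes a.
\]
The rotation $\rho$ is unitary. For arrays over $\B$, and for $Y\in Z+\B^n$, formula \eqref{ibp} gives
\begin{align}
\|I_k^ZU\|&=s^{k/2}\|U\|, & \ip{I_k^ZU}{P(Y)}&=s^k\ip U{\J^kP(Y)}\quad(k=1,2),\label{chaos}\\
\ip{U\cdot Z}{U'\cdot Z}&=s\ip U{U'}, & \ip{U\cdot Z}{\J P(Y)}&=s\ip{\rho U}{\J^2P(Y)}.\label{contr}
\end{align}
Thus $I_k^Z$ and $U\mapsto U\cdot Z$ extend by continuity to all arrays over $\B$. Moreover, $U\cdot Z$ is orthogonal to $\HH_1(\B)$, and $I_2^ZU$ is orthogonal to $\mathbb CZ+\B^n$.

The next lemma is the usual argument by which Stein identities extend to test polynomials with free coefficients (compare \cite{V,FN}).

\begin{lemma}\label{coeff}
Let $X$ be free from $\B$, and let $P\in\B\langle t_1,\ldots,t_n\rangle^n$. There is $\tilde P\in\PP^n$ such that $E_{W^*(X)}\J^kP(X)=\J^k\tilde P(X)$ for all $k\geq0$.
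\end{lemma}

\begin{proof}
Each component of $P$ is the sum of an element of $\PP$, which defines $\tilde P$, and of words $q_0y_1q_1\cdots y_mq_m$. Here $m\geq1$, the $y_l\in\B$ are centered, $q_l\in\PP$, and $\tau(q_l(X))=0$ for $0<l<m$. In every term of a derivative of such a word, some tensor factor has the form $q\,y_lq_l\cdots y_{l'}\,q'$ with $l\leq l'$ and $q,q'\in\PP$. Its conditional expectation onto $W^*(X)$ vanishes by freeness.
\end{proof}

\section{Second-order Stein discrepancy and transport inequalities}\label{proofmain}

\begin{theorem}\label{main}
For every $n\geq1$ and every $X\in\M_{s.a}^n$,
\[
W_2(X,S)\leq100\,\Sigma_2^*(X).
\]
\end{theorem}

We may assume that $\Sigma_2^*(X)<\infty$. Throughout this section, $A\in\HH_2(W^*(X))$ is a second-order kernel of minimal norm.

\subsection{A martingale coupling}

Let $(S_t)_{t\geq0}$ be an $n$-dimensional free Brownian motion, free from $X$. Set
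\[
Y_t=X+S_t,\qquad \F_t=W^*(Y_u:u\geq t),\qquad E_t=E_{\F_t}.
\]
The increments after time $t$ are free from $W^*(Y_u:u\leq t)$. Hence $E_t$ coincides with $E_{W^*(Y_t)}$ on this algebra, which is the Markov property. For $t>0$ we put
\[
\xi_t=t^{-1}E_tS_t,\qquad v_t=Y_t-(1+t)\xi_t,\qquad A_t=E_tA.
\]
These three arrays are over $W^*(Y_t)$. The tuple $\xi_t$ is the conjugate system of $Y_t$, and its components have operator norm at most $2/\sqrt t$.

For $0\leq r<t$, the centered tuple $S_r-\frac rtS_t$ is free from $\F_t$. It follows that
\begin{equation}\label{mart}
E_tY_r=Y_t-(t-r)\xi_t,\qquad\text{and for }r>0,\qquad E_t\xi_r=\xi_t,\quad E_tv_r=v_t.
\end{equation}
By \eqref{chaos}, we have $\ip{\xi_t}{P(Y_t)}=t^{-1}\ip{S_t}{P(Y_t)}=\ip\one{\J P(Y_t)}$. Lemma \ref{coeff} then gives
\begin{equation}\label{stein}
\ip{v_t}{P(Y_t)}=\ip X{P(Y_t)}-\ip\one{\J P(Y_t)}=\ip A{\J^2P(Y_t)},\qquad P\in\PP^n.
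\end{equation}
Applying \eqref{chaos} with $Z=S_t$, we recover the Fisher information estimate of \cite{Di} in the form
\begin{equation}\label{crude}
\|v_t\|\leq\|A\|/t.
\end{equation}

\begin{proposition}\label{coupling}
The tuple $G_0=X-\int_0^\infty(1+t)^{-2}v_t\,dt$ is a standard semicircular system, and
\[
W_2(X,S)^2\leq\|X-G_0\|^2=2\int_0^\infty\frac{t}{(1+t)^3}\|v_t\|^2\,dt.
\]
\end{proposition}

\begin{proof}
By \eqref{mart}, the map $t\mapsto v_t$ is continuous in $L^2$ outside a countable set. Also $\|v_t\|_\infty=O(t^{-1/2}+t^{1/2})$. Therefore
\[
G_t=\frac{Y_t}{1+t}-\int_t^\infty\frac{v_u}{(1+u)^2}\,du
\]
is a self-adjoint tuple in $\F_t$, which is norm continuous in $t\geq0$ and tends to $0$ as $t\to\infty$. Formula \eqref{mart} gives $E_tG_r=G_t$ for $r<t$.

Let $Z=S_r-\frac rtS_t$. This semicircular system has variance $r(t-r)/t$ and is free from $\F_t$. For $r,t$ in a compact subset of $(0,\infty)$, we have $G_r-G_t=Z/(1+t)+O(t-r)$ in operator norm. Expand a monomial $q(G_r)$ around $G_t$. The terms which are linear in $G_r-G_t$ have trace zero, and the quadratic ones are computed by freeness, with an error $O((t-r)^{3/2})$. This yields
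\[
\frac d{dt}\tau(q(G_t))=-\frac1{(1+t)^2}\sum_i\sum_{q=at_ibt_ic}\tau(b(G_t))\,\tau((ac)(G_t)).
\]
The moments of $(1+t)^{-1/2}S$ satisfy the same equations and have the same limits at infinity. By induction on the degree, the two families of moments coincide, so that $G_0$ has the law of $S$. The formula for $\|X-G_0\|^2$ follows from $\ip{v_r}{v_t}=\|v_t\|^2$ for $r\leq t$.
\end{proof}

In view of \eqref{crude}, it remains to bound the finite quantity
\[
D=\int_0^1t\,\|v_t\|^2\,dt
\]
by a multiple of $\|A\|^2$. Inserting \eqref{crude} here would give a divergent integral.

\subsection{Singular values of a kernel and cyclic symmetry}

Let $\N(\B)=M_n(\B\bar\otimes\B^{op})$, with the trace $\Tr x=\sum_i(\tau\otimes\tau)(x_{ii})$. Given $U\in\HH_2(\B)$, expand the middle factor of each $U_{ijk}$ in an orthonormal basis $(e_\nu)$ of $L^2(\B)$ contained in $\B$. Then $U$ becomes a rectangular matrix over $L^2(\B\bar\otimes\B^{op})$, with rows indexed by $i$ and columns indexed by $(j,k,\nu)$.

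The algebra $\N(\B)$ acts on these matrices by left multiplication, with $p\otimes q$ sending $a\otimes b\otimes c$ to $pa\otimes b\otimes cq$. The element $UU^*\in L^1(\N(\B))$ is characterized by $\Tr(xUU^*)=\ip{xU}U$. It depends neither on the basis nor on the choice of $\B$. We set
\[
|U|=(UU^*)^{1/2},\qquad\|U\|_p=(\Tr|U|^p)^{1/p},\qquad T_\lambda U=\min(1,\lambda/|U|)\,U\in\HH_2(\B)\quad(\lambda>0).
\]
These are the usual noncommutative $L^p$ norms of a rectangular matrix, and $\|U\|_2=\|U\|$. For our kernel we put
\begin{equation}\label{psi}
\psi(\lambda)=\Tr(|A|-\lambda)_+,\qquad\text{so that}\qquad\int_0^\infty\psi(\lambda)\,d\lambda=\tfrac12\|A\|^2.
\end{equation}

\begin{lemma}\label{trunc}
The maps $T_\lambda$ and $\id-T_\lambda$ are $1$-Lipschitz on $\HH_2(\M)$. If $U=E_\B A$, then
\[
\|U-T_\lambda U\|_1\leq\psi(\lambda),\qquad\|T_\lambda U\|_4^4\leq12\int_0^\lambda r^2\psi(r)\,dr.
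\]
\end{lemma}

\begin{proof}
For any $U$, we have $|T_\lambda U|=\min(|U|,\lambda)$ and $|U-T_\lambda U|=(|U|-\lambda)_+$. If $\|U'\|_\infty\leq\lambda$, H\"older's inequality gives
\[
|\ip{U-T_\lambda U}{U'}|\leq\lambda\Tr(|U|-\lambda)_+=\ip{U-T_\lambda U}{T_\lambda U}.
\]
So $T_\lambda$ is the nearest point projection onto the convex set $\{\|U'\|_\infty\leq\lambda\}$, which proves the first claim.

Now let $U=E_\B A$ and $W=|U|^{-1}1_{(\lambda,\infty)}(|U|)\,U$. Then $W\in\HH_2(\B)$ and $|W|$ is a projection. Hence
\[
\Tr(|U|-\lambda)_+=\ip AW-\lambda\|W\|_1\leq\|A-T_\lambda A\|_1=\psi(\lambda).
\]
The last claim follows from this bound and from $\min(x,\lambda)^4\leq12\int_0^\lambda r^2(x-r)_+\,dr$ for $x\geq0$.
\end{proof}

The next lemma is a weak form of the fact that the second derivative of a score is a symmetric tensor. The symmetry of the first derivative of regular conjugate variables is due to Dabrowski \cite{Dab14}. We need a version which does not differentiate them.

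\begin{lemma}\label{sym}
Let $Z$ be a semicircular system of variance $s$, free from $\B$. Let $Y\in Z+\B^n_{s.a}$ and $\xi=s^{-1}E_{W^*(Y)}Z$. Then $\ip{I_2^Z\rho U}\xi=\ip{I_2^ZU}\xi$ for all $U\in\HH_2(\B)$.
\end{lemma}

\begin{proof}
Write $\xi^1,\ldots,\xi^n$ for the components of $\xi$. We first prove that
\begin{equation}\label{flip}
\tau\big(\xi^i\dv_j(a\otimes b)\big)=\tau\big(\xi^j\dv_i(b\otimes a)\big),\qquad a,b\in\B\langle Z\rangle.
\end{equation}
Since $r_j$ and $\ell_j$ are bounded on $L^2$, the map $(a,b)\mapsto\dv_j(a\otimes b)$ extends to a bounded bilinear map from $L^2\times L^2$ to $L^1$ of $W^*(\B,Z)$. If $f$ is a polynomial in $Y$, then \eqref{ibp} shows that $\tau(f\dv_j(a\otimes b))$ is unchanged when $a$ and $b$ are replaced by their conditional expectations onto $W^*(Y)$. By weak-$*$ density, this remains true for $f=\xi^i$. By continuity, it therefore suffices to prove \eqref{flip} when $a$ and $b$ are polynomials in $Y$.

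In that case $w=\dv_j(a\otimes b)-az_jb$ belongs to $W^*(Y)$, so that
\begin{align*}
s\,\tau\big(\xi^i\dv_j(a\otimes b)\big)&=s^2\tau(\xi^ia\xi^jb)+\tau(z_iw)\\
&=s^2\tau(\xi^ia\xi^jb)+s\,\delta_{ij}\tau(a)\tau(b)-\tau(z_iaz_jb).
\end{align*}
This expression is invariant under the exchange of $(i,a)$ and $(j,b)$, which proves \eqref{flip}.

Finally, let $U$ have the single entry $U_{ijk}=a\otimes b\otimes c$, with $a,b,c\in\B$. Then $(I_2^ZU)_i=\dv_j(a\otimes bz_kc)$ and $(I_2^Z\rho U)_j=\dv_i(bz_kc\otimes a)$. We conclude by \eqref{flip} and density.
\end{proof}

\subsection{Estimates at one scale}

Fix $0<h\leq1/3$ and put $s=h/2$. \emph{In this subsection only, time subscripts are measured in units of $h$.} Thus $Y_m$ stands for $Y_{mh}$, and similarly for $\xi_m,v_m,A_m,\F_m$ and $E_m$. For integers $m\geq1$, set
\[
\Delta_m=Y_m-Y_{m-1},\qquad Z_m=\tfrac12(\Delta_m-\Delta_{m+1}),\qquad\B_m=W^*(Y_u:|u-m|\geq1).
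\]
Then $Z_m$ is a semicircular system of variance $s$. It is orthogonal to $S_u$ for $|u-m|\geq1$, hence free from $\B_m$. We have $Y_m\in Z_m+\B_m^n$ and, by \eqref{mart},
\begin{equation}\label{EZ}
E_mZ_m=s\,\xi_m-\tfrac12\Delta_{m+1}.
\end{equation}
We cut the kernel at the level $\sqrt h$, and set
\[
C_m=T_{\sqrt h}A_m,\qquad R_m=A_m-C_m,\qquad\eps=\|A_1-A_4\|.
\]
By Lemma \ref{trunc}, each of $\|C_1-C_4\|$, $\|C_2-C_4\|$ and $\|R_1-R_4\|$ is at most $\eps$.

Consider on $\HH_2(\B_3)$ the linear form
\[
\Lambda(U)=s^{-2}\ip{I_2^{Z_3}U}{v_3}=-(1+3h)s^{-2}\ip{I_2^{Z_3}U}{\xi_3}.
\]
By \eqref{EZ} we have $E_{W^*(Y_3)}Z_3=s\xi_3$, so Lemma \ref{sym} gives $\Lambda\circ\rho=\Lambda$. By \eqref{stein} and \eqref{chaos},
\[
\ip{v_3}{P(Y_3)}=\ip{A_1}{\J^2P(Y_3)}=s^{-2}\ip{I_2^{Z_3}A_1}{P(Y_3)}.
\]
Letting $P(Y_3)$ tend to $v_3$ in $L^2$, we obtain
\begin{equation}\label{split}
\|v_3\|^2=\Lambda(A_1)=\Lambda(C_1)+\Lambda(R_1-R_4)+\Lambda(R_4).
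\end{equation}
For the middle term, \eqref{chaos} gives directly
\begin{equation}\label{middle}
|\Lambda(R_1-R_4)|\leq2h^{-1}\eps\,\|v_3\|.
\end{equation}

\begin{lemma}[Large singular values]\label{large}
We have $|\Lambda(R_4)|\leq2^{5/2}h^{-3/2}\psi(\sqrt h)$.
\end{lemma}

\begin{proof}
Write $I_k=I_k^{Z_3}$ and $\eta=E_3Z_3$. The range of $I_2$ is orthogonal to $\Delta_4$, so \eqref{EZ} gives
\[
\Lambda(U)=-(1+3h)s^{-3}\ip{I_2U}\eta.
\]
Let $x\in\N(W^*(Y_4))$ and $U'\in\HH_2(W^*(Y_4))$ be algebraic. The matrix $x$ acts on tuples through $(p\otimes q)\sharp w=pwq$, and $I_2(xU')=x\sharp I_2U'$. Since the coefficients of $x$ lie in $\F_3$, we also have $x^*\sharp\eta=E_3I_1(x^*)$. Hence, by \eqref{chaos},
\[
|\ip{I_2(xU')}\eta|=|\ip{I_2U'}{E_3I_1(x^*)}|\leq s^{3/2}\|U'\|\,\|x\|_2.
\]
By Kaplansky's theorem and continuity, the resulting bound holds for all such $x$ and $U'$, algebraic or not.

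Let $U\in\HH_2(W^*(Y_4))$ and $p=1_{[1/r,r]}(|U|)$. We take $x=|U|^{1/2}p$ and $U'=|U|^{-1/2}pU$, and let $r\to\infty$. This gives $|\ip{I_2U}\eta|\leq s^{3/2}\|U\|_1$. It remains to choose $U=R_4$ and to use Lemma \ref{trunc} and $1+3h\leq2$.
\end{proof}

\begin{lemma}[Small singular values]\label{small}
Let $K=E_2(C_1\cdot\Delta_2)$. Then $|\Lambda(C_1)|\leq h^{-3/2}\|K\|\,\|v_3\|$, and
\[
\|K\|^2\leq6h\eps^2+h^2\|A\|^2+\sqrt2\,h^{3/2}\|v_1\|\,\|C_2\|_4^2.
\]
\end{lemma}

\begin{proof}
By the Markov property, $K\in\HH_1(W^*(Y_2))$. We apply \eqref{chaos} and \eqref{contr} successively to $Z_3$, $\Delta_2$ and $\Delta_3$:
\begin{align*}
s^{-2}\ip{I_2^{Z_3}\rho C_1}{P(Y_3)}&=\ip{\rho C_1}{\J^2P(Y_3)}=h^{-1}\ip{C_1\cdot\Delta_2}{\J P(Y_3)}\\
&=h^{-1}\ip K{\J P(Y_3)}=h^{-2}\ip{I_1^{\Delta_3}K}{P(Y_3)}.
\end{align*}
Letting $P(Y_3)$ tend to $v_3$ and using $\Lambda(C_1)=\Lambda(\rho C_1)$, we get the first claim.

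For the second one, put
\[
F=C_1\cdot\Delta_2,\qquad B=-2E_1(C_2\cdot Z_1).
\]
Since $Z_1$ is free from $\F_2$, we have $E_2B=0$, and thus $\|K\|\leq\|F-B\|$. We know that $\|F\|^2=h\|C_1\|^2$, and we now estimate the two other terms of $\|F-B\|^2$.

\medskip
\emph{The norm of $B$.} Let $\beta=h/(1+h)$. By \eqref{EZ},
\[
2E_1Z_1=\beta(Y_1-v_1)+Y_1-Y_2\in(1+\beta)Z_1-\beta v_1+\B_1^n.
\]
For an algebraic $U\in\HH_2(W^*(Y_2))$, we have $E_1(U\cdot Z_1)=U\cdot E_1Z_1$. Therefore
\[
\|2E_1(U\cdot Z_1)\|^2=2\ip{U\cdot2E_1Z_1}{U\cdot Z_1}=h(1+\beta)\|U\|^2-2\beta\ip{U\cdot v_1}{U\cdot Z_1}.
\]
For $w,z\in\M$ with $z$ self-adjoint, traciality gives
\[
\ip{b\otimes cwa}{b'\otimes c'za'}=\tau(b'^*b)\,\tau(w\,aa'^*\,z\,c'^*c).
\]
Summing over the entries of $U$, we get
\[
|\ip{U\cdot v_1}{U\cdot Z_1}|=|\ip{I_1^{Z_1}(UU^*)}{v_1}|\leq\sqrt s\,\|U\|_4^2\,\|v_1\|.
\]
The array $C_2$ is an $L^2$ limit of algebraic arrays with $\|U\|_\infty\leq\sqrt h$: keep finitely many columns, then apply Kaplansky's theorem. These arrays also converge in $L^4$. Since $\beta\leq h$ and $\|C_2\|\leq\|A\|$, we obtain
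\begin{equation}\label{normB}
\|B\|^2\leq h\|C_2\|^2+h^2\|A\|^2+\sqrt2\,h^{3/2}\|v_1\|\,\|C_2\|_4^2.
\end{equation}

\emph{The cross term.} We have $F\in\HH_1(\F_1)$, while $C_1\cdot\Delta_3$ is orthogonal to $\HH_1(W^*(Y_0,Y_1,Y_2))$. Hence
\[
\ip FB=-2\ip{C_1\cdot\Delta_2}{C_2\cdot Z_1}=-4\ip{C_1\cdot Z_2}{C_2\cdot Z_1}.
\]
The array $C_4$ is over $\B_1\cap\B_2$. Moreover $Z_1+\frac12Z_2\in\B_2^n$ and $Z_2+\frac12Z_1\in\B_1^n$. So \eqref{contr} gives, first for algebraic arrays and then by continuity,
\begin{align*}
-4\ip{U\cdot Z_2}{C_4\cdot Z_1}&=h\ip U{C_4},\qquad U\in\HH_2(\B_2),\\
-4\ip{C_4\cdot Z_2}{U\cdot Z_1}&=h\ip{C_4}U,\qquad U\in\HH_2(\B_1).
\end{align*}
Put $Q_1=C_1-C_4\in\HH_2(\B_2)$ and $Q_2=C_2-C_4\in\HH_2(\B_1)$. Then
\[
\ip FB=h\ip{C_1}{C_4}+h\ip{C_4}{Q_2}-4\ip{Q_1\cdot Z_2}{Q_2\cdot Z_1},
\]
and the last term has modulus at most $2h\eps^2$. It follows that
\[
h\|C_1\|^2+h\|C_2\|^2-2\operatorname{Re}\ip FB\leq h\|Q_1\|^2+h\|Q_2\|^2+4h\eps^2\leq6h\eps^2.
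\]
Together with \eqref{normB}, this gives the announced bound for $\|F-B\|^2$.
\end{proof}

\subsection{Summing over the scales}

\begin{proof}[Proof of Theorem \ref{main}]
We return to the original time subscripts. By \eqref{split}, \eqref{middle} and Lemmas \ref{large} and \ref{small},
\[
\|v_{3h}\|^2\leq\big(h^{-3/2}\|K\|+2h^{-1}\eps\big)\|v_{3h}\|+2^{5/2}h^{-3/2}\psi(\sqrt h).
\]
An inequality $x^2\leq(p+q)x+r$ implies $x^2\leq2p^2+2q^2+2r$. We insert the bound on $\|K\|^2$, the bound on $\|C_2\|_4$ from Lemma \ref{trunc}, and the identity $\eps^2=\|A_h\|^2-\|A_{4h}\|^2$. For $0<h\leq1/3$, this gives
\begin{equation}\label{scale}
h\|v_{3h}\|^2\leq20\,\frac{\|A_h\|^2-\|A_{4h}\|^2}h+2\|A\|^2+2^{7/2}\,\frac{\psi(\sqrt h)}{\sqrt h}+2\sqrt2\,\sqrt h\,\|v_h\|\,\omega(h),
\end{equation}
where $\omega(h)^2=12h^{-2}\int_0^{\sqrt h}r^2\psi(r)\,dr$.

The function $h\mapsto\|A_h\|^2$ is nonincreasing, with values in $[0,\|A\|^2]$. Using this fact, \eqref{psi} and Fubini's theorem, we find
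\[
\int_0^\infty\frac{\|A_h\|^2-\|A_{4h}\|^2}h\,dh\leq\|A\|^2\log4,\qquad
\int_0^\infty\frac{\psi(\sqrt h)}{\sqrt h}\,dh=\|A\|^2,\qquad
\int_0^\infty\omega^2\,dh=6\|A\|^2.
\]
We integrate \eqref{scale} over $(0,1/3)$, and apply the Cauchy--Schwarz inequality to the last term:
\[
\frac D9\leq\Big(20\log4+\frac23+2^{7/2}\Big)\|A\|^2+4\sqrt3\,\|A\|\sqrt D.
\]
Hence $D\leq360\|A\|^2+63\|A\|\sqrt D$. Since $D$ is finite, $\sqrt D\leq69\|A\|$. Finally, Proposition \ref{coupling} and \eqref{crude} give
\[
W_2(X,S)^2\leq2D+2\|A\|^2\int_1^\infty\frac{dt}{t(1+t)^3}\leq(2\cdot69^2+1)\|A\|^2\leq10^4\|A\|^2.\qedhere
\]
\end{proof}

\section{A converse inequality}

The free Poincar\'e constant $C_P$ of $X$ is the best constant in
\[
\|P(X)-E_{\mathbb C}P(X)\|^2\leq C_P\|\J P(X)\|^2,\qquad P\in\PP^n.
\]
It is always finite, by an observation of Voiculescu (see \cite{FN}). The following generalized Poincar\'e inequalities are an assumption in \cite{Di}. They follow in fact from tensorization.

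\begin{lemma}\label{poincare}
For all $k\geq0$ and $P\in\PP^n$,
\[
\|\J^kP(X)-E_{\mathbb C}\J^kP(X)\|^2\leq(k+1)\,C_P\|\J^{k+1}P(X)\|^2.
\]
\end{lemma}

\begin{proof}
Let $\pi_l$ be the projection onto $\mathbb C1$ in the $l$-th tensor factor. Then $1-\pi_0\cdots\pi_k\leq\sum_l(1-\pi_l)$. For each $l$, expand the other factors in an orthonormal basis, and apply the Poincar\'e inequality in the $l$-th one. By coassociativity, differentiating this factor produces $\J^{k+1}P$, up to the order of the indices.
\end{proof}

\begin{definition}
A self-adjoint tuple $X\in W^*(S)^n$ is an $L$-Lipschitz image of $S$ if it lies in the domain of the closure of the Jacobian $\J_S$, and $\J_SX$ is an element of $\N(W^*(S))$ of operator norm at most $L$. This image is optimal if $\|X-S\|=W_2(X,S)$.
\end{definition}

For $n=1$, the free and classical Wasserstein distances agree \cite{BV}. Thus $Q(S)$ is an optimal $L$-Lipschitz image of $S$ for every nondecreasing $L$-Lipschitz function $Q$ on $[-2,2]$.

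\begin{theorem}\label{converse}
If $X$ is an isotropic $L$-Lipschitz image of $S$, then $\Sigma_2^*(X)\leq4L^2\|X-S\|$. If this image is also optimal, then
\[
\frac1{100}\,W_2(X,S)\leq\Sigma_2^*(X)\leq4L^2\,W_2(X,S).
\]
\end{theorem}

\begin{proof}
The bounded elements in the domain of the closure of $\partial^S$ form an algebra on which this closure is a derivation \cite{DL}. So the chain rule $\J_S(P(X))=B\,\J_SX$ holds, where $B=\J P(X)$. Since $S$ has Poincar\'e constant $1$ \cite{Bi}, the tuple $X$ satisfies $C_P\leq L^2$. By isotropy, $L\geq1$.

Put $g=X-S$. The Schwinger--Dyson equation for $S$ reads $\ip{P(X)}S=\Tr(B\,\J_SX)$, and therefore
\begin{equation}\label{defect}
\overline{\EE_X(P)}=\ip{P(X)}g+\Tr(B\,\J_Sg).
\end{equation}
By isotropy, $\EE_X$ vanishes on affine maps. We may thus assume that $P(X)$ and $B$ are centered. Lemma \ref{poincare} then gives $\|P(X)\|\leq\sqrt2L^2\|\J^2P(X)\|$.

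Now decompose $g=\sum_mg_m$ and $B=\sum_{m\geq1}B_m$ according to the total degree in the Wigner chaos of $S$ \cite{BS}. The array $\J_Sg_{m+1}$ has degree $m$ and norm $\sqrt{m+1}\,\|g_{m+1}\|$. By the chain rule in each tensor factor,
\[
\sum_mm\|B_m\|^2=\|(\partial^S\otimes\id)B\|^2+\|(\id\otimes\partial^S)B\|^2\leq2L^2\|\J^2P(X)\|^2.
\]
Consequently
\[
|\Tr(B\,\J_Sg)|\leq\sum_{m\geq1}\sqrt{m+1}\,\|B_m\|\,\|g_{m+1}\|\leq2L\|\J^2P(X)\|\,\|g\|.
\]
By \eqref{defect}, $\Sigma_2^*(X)\leq(\sqrt2L^2+2L)\|g\|\leq4L^2\|g\|$. The lower bound is Theorem \ref{main}.
\end{proof}

\begin{remark}
Isotropy alone is not enough for the converse. For $n=1$, an isotropic $X$ satisfies $W_2(X,S)\leq\sqrt2$, whereas testing on $t_1^2$ gives $\Sigma_2^*(X)\geq|\tau(X^3)|$.
\end{remark}

We now compare the different orders. We denote by $U_m$ the Tchebychev polynomials of the second kind, normalized to be orthonormal for the law of $S$.

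\begin{proposition}\label{orders}
Let $n=1$, $k\geq1$ and $m\geq\max(k,2)$. For small $\eps>0$, there are isotropic optimal $2$-Lipschitz images $X_\eps$ of $S$ such that
\[
\lim_{\eps\to0}\frac{\Sigma_k^*(X_\eps)}{W_2(X_\eps,S)}=(m+1)\binom mk^{-1/2}.
\]
As $m\to\infty$, this limit tends to $\infty$ if $k=1$, to $\sqrt2$ if $k=2$, and to $0$ if $k\geq3$.
\end{proposition}

\begin{proof}
Let $k'=\max(k,2)$. Consider the first $k'$ moments of $S+\eps U_m(S)+q(S)$, where $q$ is a real polynomial of degree less than $k'$. At $(\eps,q)=(0,0)$, their derivative in $q$ is invertible and their derivative in $\eps$ is zero. The implicit function theorem provides $q_\eps=O(\eps^2)$ such that $X_\eps=S+\eps U_m(S)+q_\eps(S)$ has the same first $k'$ moments as $S$. For small $\eps$, this map is increasing and $2$-Lipschitz on $[-2,2]$. In particular $W_2(X_\eps,S)=\eps+O(\eps^2)$.

The form $\EE_{X_\eps}$ vanishes on polynomials of degree less than $k$. To compute $\Sigma_k^*$, we may therefore normalize $P$ so that $\|\J^kP(X_\eps)\|=1$ and $\J^lP(X_\eps)$ is centered for $l<k$. By Lemma \ref{poincare}, these lower derivatives are bounded in $L^2$, uniformly in $P$ and $\eps$. For $H=P(X_\eps)$, the chain rule then gives $\J_S^lH=\J^lP(X_\eps)+O(\eps)$ in $L^2$ for $l\leq k$. Using \eqref{defect} and the chaos decomposition, we obtain, uniformly in $P$,
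\[
\overline{\EE_{X_\eps}(P)}=\eps(m+1)\ip H{U_m(S)}+O(\eps^2),\qquad
\sum_r\binom rk|\ip H{U_r(S)}|^2=\|\J_S^kH\|^2=1+O(\eps).
\]
This gives the upper bound for the limit. The lower bound is obtained by normalizing $P=U_m$.
\end{proof}

\section{Explicit kernels and rate of convergence in the free CLT}\label{clt}

For a centered tuple $X$, we write $|X|^2=\sum_ix_i^2$, and we denote by $\kappa(X)=(\tau(x_ix_kx_j))_{i,j,k}$ the array of its third moments, with its Euclidean norm. Iterating the construction of C\'ebron, Fathi and Mai \cite{CFM} gives an explicit second-order kernel.

\begin{lemma}\label{explicit}
Let $X\in\M^n_{s.a}$ be centered, let $\Gamma=(\tau(x_ix_j)\,1\otimes1)_{i,j}$, and set
\[
A_{ijk}=x_ix_kx_j\otimes1\otimes1-x_ix_k\otimes x_j\otimes1-x_ix_j\otimes1\otimes x_k+x_i\otimes x_j\otimes x_k.
\]
Then $\|A\|^2\leq16\,\tau(|X|^6)$, and for all $P\in\PP^n$,
\begin{equation}\label{cov}
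\ip X{P(X)}-\ip\Gamma{\J P(X)}=\ip A{\J^2P(X)}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\M$ and a monomial $p$, evaluated at $X$, a telescoping sum gives
\[
\tau(yp)-\tau(y)\tau(p)=\sum_k\sum_{p=qt_kc}\big(\tau(x_kyq)\tau(c)-\tau(yq)\tau(x_kc)\big).
\]
Apply this identity with $y=x_i$, and then apply it to $q$ with $y=x_kx_i$ and with $y=x_i$. This yields the complex conjugate of \eqref{cov}.

By the Cauchy--Schwarz inequality, the first of the four arrays defining $A$ has squared norm $\sum_k\tau(x_k|X|^2x_k|X|^2)\leq\tau(|X|^6)$. The others have squared norms $\tau(|X|^4)\tau(|X|^2)$ or $\tau(|X|^2)^3$, which are at most $\tau(|X|^6)$ by H\"older's inequality.
\end{proof}

\begin{theorem}\label{rate}
Let $X^{(1)},\ldots,X^{(N)}\in\M^n_{s.a}$ be freely independent centered tuples whose sum $Y$ is isotropic. Then
\[
W_2(Y,S)^2\leq10^4\Big(\|\kappa(Y)\|^2+16\sum_{l=1}^N\tau(|X^{(l)}|^6)\Big).
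\]
If each $X^{(l)}$ has the law of $\theta_lX$, where $X$ is isotropic and $\theta\in\mathbb R^N$ is a unit vector, then
\[
W_2(Y,S)^2\leq10^4\Big(\|\kappa(X)\|^2\Big(\sum_l\theta_l^3\Big)^2+\Sigma_2^*(X)^2\sum_l\theta_l^6\Big).
\]
Here $\|\kappa(X)\|^2\leq\Sigma_2^*(X)^2\leq2nC_P(C_P-1)$, where $C_P$ is the free Poincar\'e constant of $X$.
\end{theorem}

\begin{proof}
Let $A^{(l)}\in\HH_2(W^*(X^{(l)}))$ satisfy \eqref{cov} for $X^{(l)}$. By Lemma \ref{coeff}, the sum $\sum_lA^{(l)}$ is a second-order kernel for $Y$. Testing \eqref{cov} on quadratic monomials shows that the mean of $A^{(l)}$ is $\kappa(X^{(l)})$, and these means add up to $\kappa(Y)$. By freeness, the centered parts of the $A^{(l)}$ are orthogonal. Hence
\[
\Sigma_2^*(Y)^2\leq\|\kappa(Y)\|^2+\sum_l\|A^{(l)}\|^2.
\]
We take for $A^{(l)}$ either the kernel of Lemma \ref{explicit}, or $\theta_l^3$ times a copy of the minimal kernel of $X$. Theorem \ref{main} then gives the two bounds on $W_2$.

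The computation of the mean also gives $\|\kappa(X)\|\leq\Sigma_2^*(X)$. Finally, an isotropic tuple has a first-order kernel of squared norm at most $n(C_P-1)$ \cite{CFM}. This kernel is centered, so Lemma \ref{poincare} with $k=1$ yields $|\EE_X(P)|^2\leq2nC_P(C_P-1)\|\J^2P(X)\|^2$.
\end{proof}

\begin{remark}
With equal weights and vanishing third moments, we get $W_2(Y,S)\leq100\sqrt{2nC_P(C_P-1)}/N$ for every $N$. If $\theta$ is uniform on the sphere, then $(\sum_l\theta_l^3)^2$ and $\sum_l\theta_l^6$ both have expectation at most $15/N^2$. The rate $1/N$ then holds in mean square without any condition on the third moments. For a single variable, weighted sums were studied in Kolmogorov distance by Neufeld \cite{Ne}, and rates in $W_1$ under moment constraints by D\'iaz and Jaramillo \cite{DJ}.
\end{remark}

\section{The classical case}\label{gauss}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mu$ be a probability measure with finite second moment. We denote by $\Sigma_2(\mu)$ the infimum of $\|A\|_{L^2(\mu)}$ over the tensor fields $A$ such that
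\[
\int(x\cdot f-\dv f)\,d\mu=\int\sum_{i,j,k}A_{ijk}\,\partial_j\partial_kf_i\,d\mu,\qquad f\in C_c^\infty(\mathbb R^n,\mathbb R^n).
\]
Every second-order kernel in the sense of Fathi \cite[Definition 1.2]{F} is admissible here.

\begin{theorem}\label{classical}
For every probability measure $\mu$ on $\mathbb R^n$ with finite second moment,
\[
W_2(\mu,\gamma)\leq100\,\Sigma_2(\mu).
\]
If $\mu$ is isotropic and the Brenier map from $\gamma$ to $\mu$ is $L$-Lipschitz, then $\Sigma_2(\mu)\leq4L^2W_2(\mu,\gamma)$.
\end{theorem}

\begin{proof}
We follow Section \ref{proofmain}, with $X$ of law $\mu$ and an independent Brownian motion $(S_t)$. Subalgebras become $\sigma$-fields, freeness becomes independence, and test polynomials become elements of $C_c^\infty$. The space $\HH_k(\B)$ consists of the square integrable $\B$-measurable tensors with $k+1$ indices, and ``algebraic'' means bounded. We set
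\[
I_1^ZK=KZ,\quad(I_2^ZU)_i=\sum_{j,k}U_{ijk}(z_jz_k-s\delta_{jk}),\quad(U\cdot w)_{jk}=\sum_iU_{ijk}w_i,\quad(\rho U)_{jki}=U_{ijk}.
\]
A tensor $U$ is viewed as a random $n\times n^2$ matrix, and $\Tr$ is the expected trace.

Gaussian integration by parts gives \eqref{chaos} and \eqref{contr}, with one change: the isometry for $I_2^Z$ becomes $\|I_2^ZU\|\leq\sqrt2\,s\|U\|$. The identities \eqref{mart} and \eqref{stein} still hold, the second one by translating the test function. Here $\xi_t=-\nabla\log p_t(Y_t)$, where $p_t$ is the density of $Y_t$. Two proofs have to be replaced.
\begin{enumerate}
\item In Proposition \ref{coupling}, $(G_t)$ is a continuous reversed martingale with quadratic covariation $\delta_{ij}(1+t)^{-2}dt$, which tends to $0$ in $L^2$. By L\'evy's theorem, $G_0$ has law $\gamma$.
\item Lemma \ref{sym} is only needed for $\xi_{3h}$. Conditionally on $\B_3$, we have $\xi_{3h}=\nabla\phi(Z_3)$ for a smooth function $\phi$ with square integrable gradient. The expectation of $(z_jz_k-s\delta_{jk})\partial_i\phi$ is a third-order Hermite coefficient of $\phi$, and is thus symmetric in $i,j,k$.
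\end{enumerate}

Lemmas \ref{trunc} and \ref{small} hold with the same proofs and constants. The traciality computation in the latter is now simply $\ip{U\cdot v}{U\cdot Z}=\ip{UU^*Z}v$. The bounds \eqref{crude} and \eqref{middle}, and that of Lemma \ref{large}, are multiplied by $\sqrt2$. So the constants $20$ and $2^{7/2}$ in \eqref{scale} become $28$ and $16$, and we get $D\leq500\|A\|^2+63\|A\|\sqrt D$. Thus $\sqrt D\leq70.2\,\|A\|$, and $W_2(\mu,\gamma)^2\leq2D+\|A\|^2\leq10^4\|A\|^2$.

For the converse, write $X=G+g(G)$, where $G$ has law $\gamma$ and $\id+g$ is the Brenier map. Formula \eqref{defect} becomes
\[
\mathbb E[X\cdot f(X)-\dv f(X)]=\mathbb E[f(X)\cdot g(G)]+\mathbb E\operatorname{tr}\big(\nabla f(X)\nabla g(G)\big).
\]
After subtracting an affine map, $f(X)$ and $\nabla f(X)$ are centered. As in Theorem \ref{converse}, the Gaussian Poincar\'e inequality and the Hermite decomposition bound the two terms respectively by $L^2$ and $\sqrt2L$ times $\|\nabla^2f\|_{L^2(\mu)}W_2(\mu,\gamma)$. Since $L\geq1$, the result follows.
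\end{proof}

By Caffarelli's contraction theorem \cite{Ca}, the Lipschitz assumption holds when $\mu=e^{-V}dx$ with $\operatorname{Hess}V\geq L^{-2}$. Theorem \ref{classical} also removes the factor $\log N$ from \cite[Corollary 4.4]{F}.

\begin{corollary}
Let $\mu$ be isotropic on $\mathbb R^n$, with vanishing third moments and a finite Poincar\'e constant $C_P$. Let $\mu_N$ be the law of the normalized sum of $N$ independent samples of $\mu$. Then, for every $N\geq1$,
\[
W_2(\mu_N,\gamma)\leq\frac{100\sqrt{nC_P(C_P-1)}}N.
\]
\end{corollary}

\begin{proof}
Under these assumptions, Fathi \cite[Theorem 2.4 and Corollary 4.2]{F} proved that $\Sigma_2(\mu_N)^2\leq nC_P(C_P-1)/N^2$. We apply Theorem \ref{classical}.
\end{proof}

\section{Open Questions}

\begin{enumerate}
\item By Proposition \ref{orders}, the best constant in Theorem \ref{main} lies between $1/\sqrt2$ and $100$. What is its value?
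\item A finitely supported measure has no classical second-order kernel, whereas every isotropic tuple has a free one by Lemma \ref{explicit}. For a single isotropic variable, can the Lipschitz assumption in Theorem \ref{converse} be dropped, at the price of a constant depending on $\|X\|_\infty$?
\item In the Gaussian case, is $W_p$ bounded by the $L^p$ norm of a second-order kernel for $p>2$, with a constant depending only on $p$?
\end{enumerate}

\end{document}
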